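# Sampling $(1+\epsilon)\Delta$-colorings in $\tilde O(n^{3/2})$ time and approximately counting them in $\tilde O(n^2)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, and suppose that $k\ge(1+\epsilon)\Delta$ and $k\ge k_0(\epsilon)$. The Glauber dynamics on $k$-colorings of $G$ is known to mix in $O(n\log n)$ steps, but each step scans a neighborhood. We show that most of this work can be avoided, with no assumption on the girth.

Given adjacency list and adjacency matrix queries, a nearly uniform coloring can be generated in time $\tilde O(n+\min\{m,n^2/k\})$, which is at most $\tilde O(n^{3/2})$. It can also be generated in one pass over the edges with $\tilde O(n)$ memory. The number of colorings can be estimated within a factor $e^{\pm\delta}$ by a randomized algorithm in time $\tilde O(n^2/\delta^2)$, whatever the degree. This is nearly linear for dense graphs, where the standard reduction takes cubic time.

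For inverse polynomial error, the sampling time is optimal up to logarithmic factors as a function of $n$ and $k$. For small constant $\delta$, the counting time is optimal up to logarithmic factors as a function of $n$. With only $\Delta+O(1)$ colors, sampling to a small constant error requires $\Omega(n\Delta)$ queries.

## 1 Introduction

Markov chain Monte Carlo algorithms are usually judged by their mixing time, the number of steps needed to approach equilibrium. When each step inspects a bounded number of edges, this is also the running time. On graphs of large degree the two can be far apart. We study the running time for the best known example, random graph coloring.

Let $G=(V,E)$ have $n$ vertices, $m$ edges and maximum degree $\Delta$. Let $Z$ be the number of its proper colorings with colors from $[k]=\{1,\dots,k\}$. We wish to generate one of these colorings almost uniformly, and to estimate $Z$. The heat-bath Glauber dynamics moves from a coloring as follows.

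(a) Pick a vertex $v$ uniformly at random.

(b) Recolor $v$ with a uniformly random color among those not held by its neighbors.

Jerrum [18] proved that this chain mixes rapidly when $k>2\Delta$, and Vigoda [24] lowered the ratio to $11/6$. Dyer and Frieze [11] obtained smaller ratios for graphs of large girth and degree $\Omega(\log n)$. Dyer, Frieze, Hayes and Vigoda [12] removed the logarithmic degree condition. For all sufficiently large $\Delta$, they proved $O(n\log n)$ mixing above the ratio $1.763\ldots$ at girth five, and above $1.489\ldots$ at girth seven.

The ratio $1+\epsilon$ has since been reached at girth seven [17], at girth five [7], and finally on all graphs of large degree by Boban et al. [5], again in $O(n\log n)$ steps. Mizgerd [21] proved polynomial mixing for every $k\ge\Delta+2$. On the other side, approximate counting is NP-hard for even $k<\Delta$ [15], and $\Omega(n\log n)$ steps are needed when the degree is bounded [16]. So the number of colors and the number of steps are now both well understood.

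Our starting point is a feature of the bound in [12] which [5] shares: its constant does not depend on $\Delta$. A vertex is updated only $O(\log n)$ times however many neighbors it has, so a whole run can have far fewer steps than the graph has edges. A direct implementation nevertheless takes time $\tilde O(n+m)$.

This cost is repeated many times in counting. It is noted in [12] that simulated annealing [23] gives a counting algorithm with nearly quadratic running time. That estimate treats the degree as a constant. Annealing uses $\tilde O(n/\delta^2)$ samples for relative error $\delta$, so in general it takes time $\tilde O(n(n+m)/\delta^2)$, which is cubic on dense graphs.

We use the standard query model for graphs. An algorithm may ask for the degree of a vertex, for the $i$th entry of its adjacency list, or whether two given vertices are adjacent. Algorithms are randomized and running times are expected values. The notation $\tilde O$ hides powers of $\log(nk/\delta)$ and constants depending on $\epsilon$. A *$\delta$-sample* is a random output within variation distance $\delta$ of a uniform proper $k$-coloring.

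**Theorem 1.** *For every $0<\epsilon\le1$ there is $k_0$ such that the following hold whenever $k\ge\max\{k_0,(1+\epsilon)\Delta\}$ and $0<\delta<1/2$.*

*(a) A $\delta$-sample can be generated in time $\tilde O(n+\min\{m,n^2/k\})$, and hence in time $\tilde O(n^{3/2})$.*

*(b) A $\delta$-sample can be generated from one pass over the edges, in any fixed order, with $O(n\log^3(nk/\delta))$ bits of memory.*

*(c) For any $N\ge1$, a list of $N$ pairwise independent $\delta$-samples can be generated in time $\tilde O(m+Nn)$.*

The time in (c) is, up to logarithms, the time needed to read the input and write the output. The idea behind it gives our main algorithm.

**Theorem 2.** *Under the hypotheses of Theorem 1, one can compute in time $\tilde O(n^2/\delta^2)$ a number $\Lambda$ such that $\Pr(|\Lambda-\ln Z|\le\delta)\ge3/4$.*

The next theorem shows in what sense these bounds are best possible. Each part bounds the expected number of queries on a worst-case $n$-vertex input, and its constants are absolute.

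**Theorem 3.**

*(a) Let $k\ge4$, $n\ge5k$ and $\delta<1/(64k)$. Generating a $\delta$-sample for graphs of maximum degree at most $k/2$ requires $\Omega(\min\{nk,n^2/k\})$ queries.*

*(b) Let $k=\Delta+s\ge4$ with $\Delta,s\ge1$, let $n\ge2(\Delta+1)$, and let $\delta\le1/(8(s+1))$. Generating a $\delta$-sample for graphs of maximum degree $\Delta$ requires $\Omega(n\Delta/s)$ queries.*

*(c) There are $\delta_0,k_1>0$ such that, for $n\ge k\ge k_1$, estimating $\ln Z$ within $\delta_0$ with probability $3/4$, for graphs of maximum degree at most $k/2$, requires $\Omega(nk)$ queries.*

Thus, with $(1+\epsilon)\Delta$ colors, the worst-case exponents are $3/2$ for sampling to inverse polynomial error and $2$ for approximate counting.

Theorem 1(a) and (b) should be compared with the work of Assadi, Chen and Khanna [3]. They *find* a $(\Delta+1)$-coloring in time $\tilde O(n^{3/2})$, or in one pass with $\tilde O(n)$ memory, and they show that $\Omega(n^{3/2})$ queries are needed to find an $O(\Delta)$-coloring. With $\epsilon\Delta$ spare colors, a nearly uniform coloring therefore costs no more than an arbitrary one, up to logarithms. By Theorem 3(b), this is false with $\Delta+1$ colors.

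There are related results for other models. Anari et al. [2] sample from the hard-core model in $\tilde O(n)$ time on graphs of unbounded degree. Miao and Yin [20] recently estimated the monomer-dimer partition function in time $\tilde O(n^2/\delta^2)$ on all graphs. We know of no earlier result of either kind for colorings. Subquadratic counting is known for some spin systems of bounded degree [1, 6], and we do not claim that Theorem 2 is optimal on sparse graphs. Deterministic polynomial-time counting for unbounded degree is known when $k>(2+\epsilon)\Delta$ [25].

We use the mixing theorem of [5] as a black box. The conflict graph of Section 3.1, and the two ways of finding it in Section 3.2, come from [3]. Drawing the proposals of a Markov chain in advance is also used in [14]. Given these, Theorem 1(a) and (b) follow quickly. The other classical ideas that we use are two-point sampling [8], self-reducibility [19], averaging over a random vertex order (as in [4]), and inverse binomial sampling [9].

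The proof of Theorem 2 has two new ingredients. If each vertex draws its $O(\log n)$ proposed colors in advance, then only $\tilde O(n)$ edges can affect a run, and the expense lies in finding them. We let the proposals for about $k$ different runs lie on random lines over a finite field. An edge then determines the runs in which it matters by solving a few linear equations, so one scan of the graph serves all these runs. The runs are only pairwise independent, which suits an estimator that is a sum, with all its terms fixed in advance. The second ingredient is such an estimator for $\ln Z$. It uses $\tilde O(n/\delta^2)$ runs, each on a random induced subgraph, and it needs no mixing result for softened models.

## 2 Preliminaries

Until Section 5 we assume the hypotheses of Theorem 1, and implicit constants may depend on $\epsilon$. Put $\eta=\epsilon/(1+\epsilon)$. Then $\Delta\le(1-\eta)k$, so at least $\eta k$ colors are available at a vertex however its neighbors are colored.

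For $U\subseteq V$, let $Z(U)$ be the number of proper $k$-colorings of $G[U]$, and let $\mu_U$ be the uniform distribution on them. We write $N(v)$ for the neighborhood of $v$, and $U+v$ for $U\cup\{v\}$. We write $\operatorname{Var}_u f$ for the conditional variance of $f$ given the colors of all vertices other than $u$.

The following is Theorems 1.3 and 3.1 of [5], with all lists equal to $[k]$.

**Theorem 4 (Boban et al. [5]).** *There are $k_0$ and $C_0\ge1$, depending only on $\eta$, such that the following hold for $k\ge k_0$ and every nonempty $U\subseteq V$.*

1. *For $0<\gamma<1$, the Glauber dynamics on $G[U]$, started from any proper coloring, is within variation distance $\gamma$ of $\mu_U$ after $C_0|U|\ln(2|U|/\gamma)$ or more steps.*
2. *Every function $f$ satisfies $\operatorname{Var}_{\mu_U}f\le C_0\sum_{u\in U}\mathbf E_{\mu_U}[\operatorname{Var}_uf]$.*

We also need the spectral gap of the Bernoulli–Laplace chain, in the following form.

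**Lemma 5 (Diaconis and Shahshahani [10]).** *Let $1\le j\le n-1$. Let $S$ be a uniform $(j-1)$-subset of $V$, and let $(u,w)$ be a uniform pair of distinct vertices outside $S$. For every real function $f$ on $j$-subsets,*
$$\operatorname{Var}f(S+u)\le\frac{j(n-j)}{2n}\,\mathbf E\big[(f(S+u)-f(S+w))^2\big].$$

We use two standard Chernoff bounds. If $X$ is a sum of independent indicators, then $\Pr(X\ge R)\le2^{-R}$ for $R\ge6\,\mathbf EX$, and $\Pr(X\le\mathbf EX/2)\le e^{-\mathbf EX/8}$.

Finally, let $p$ be the power of two with $k\le p<2k$, and let $\mathbb F$ be the field with $p$ elements. It can be constructed in time polynomial in $\log k$ [22], and so can its operations. We identify $\mathbb F$ with $\{1,\dots,p\}$, so that $[k]\subseteq\mathbb F$.

## 3 Proof of the Running Time Bounds

### 3.1 Running the dynamics from a table of proposals

Fix an error parameter $0<\gamma<1/2$, which will always satisfy $\log(1/\gamma)=O(\log(n/\delta))$. Set
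$$\lambda=\ln(4n/\gamma),\qquad R=\lceil6(C_0\lambda+1)\rceil,\qquad L=\lceil16R/\eta\rceil .$$

**Definition 6.** A *table* is an array $x=(x_{v,i})$ of elements of $\mathbb F$, indexed by $v\in V$ and $1\le i\le L$. The entries $x_{v,1},\dots,x_{v,L}$ are the *proposals* of $v$. The *conflict graph* $K(x)$ consists of the edges of $G$ whose ends have a proposal in common.

We allow $K(x)$ to be given as a list with repetitions, and write $|K(x)|$ for the length of the list.

**Lemma 7.** *There is a procedure* COLOR *which, given $U\subseteq V$, a table $x$ and $K(x)$, runs in time $\tilde O(n+|K(x)|)$. It either fails, or returns a proper coloring $\sigma$ of $G[U]$ and a bit $B_v$ for each $v\notin U$.*

*If $x$ is uniformly random, its output is within variation distance $\gamma$ of the following ideal output. The coloring $\sigma$ has distribution $\mu_U$, and $B_v$ indicates whether $c_v\in\sigma(N(v)\cap U)$, where the $c_v$ are uniform in $[k]$ and independent of each other and of $\sigma$.*

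*Proof.* To *update* a vertex $v\in U$, examine its unused proposals in order. Stop at the first one that lies in $[k]$ and is not the current color of a neighbor in $U$, and give $v$ that color.

The procedure starts with all vertices uncolored and updates each vertex of $U$ once, which gives a proper coloring of $G[U]$. It then updates $T=\lceil C_0|U|\lambda\rceil$ independently chosen uniform vertices of $U$. Finally, for each $v\notin U$ it takes $c_v$ to be the first proposal of $v$ that lies in $[k]$, and computes $B_v$. It fails if any vertex runs out of proposals.

The color of a vertex is always one of its proposals. So a neighbor whose color equals a proposal of $v$ is adjacent to $v$ in $K(x)$, and every test can be made in $K(x)$. Each proposal is examined at most once, which gives the running time.

For the distribution, suppose that each vertex has an infinite sequence of independent uniform proposals. Given the past, the next proposal examined is uniform in $\mathbb F$. An update therefore chooses a uniform available color, and the $T$ random updates are steps of the Glauber dynamics. By Theorem 4.1, the final coloring is within distance $\gamma/2$ of $\mu_U$. The colors $c_v$ are uniform and independent of it, because they use different proposals.

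It remains to bound the probability that some vertex needs more than $L$ proposals. For $v\notin U$ this probability is at most $2^{-L}$.

For $v\in U$, the number of random updates at $v$ is binomial with mean at most $C_0\lambda+1$. It is less than $R$ except with probability $2^{-R}$, and in that case $v$ needs at most $R$ accepted proposals in all. Each proposal examined is accepted with conditional probability at least $\eta k/p>\eta/2$. So the probability that $L$ proposals are examined and fewer than $R$ are accepted is at most
$$\Pr(\mathrm{Bin}(L,\eta/2)<R)\le e^{-R}.$$
Summing over vertices gives at most $2n2^{-R}\le\gamma/2$. $\square$

### 3.2 Finding one conflict graph

*Proof of Theorem 1(a) and (b).* Take $\gamma=\delta/2$, draw a uniform table $x$, and run COLOR with $U=V$. We only have to find $K(x)$.

Two given vertices share a proposal with probability at most $L^2/p$. Since $m\le nk/2$, the expected number of edges of $K(x)$ is at most $nL^2/2$.

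We can find these edges by scanning $G$, in time $\tilde O(n+m)$. Alternatively, we can sort the entries of $x$, list the pairs of vertices that share a proposal, and ask which of these pairs are edges. This takes expected time $\tilde O(n+n^2/k)$. We compute $m$ by degree queries and use the faster method. Since $\min\{nk,n^2/k\}\le n^{3/2}$, this proves (a).

For (b), draw $x$ before the pass, and store an arriving edge when its ends share a proposal. Given the proposals of $v$, its degree in $K(x)$ is a sum of independent indicators with mean at most $\Delta L^2/p\le L^2$. So all degrees are at most $6L^2$, except with probability $n2^{-6L^2}\le\delta/2$. We declare failure if this bound is exceeded. The table, the stored edges and the state of COLOR occupy $O(nL^2\log(nk))$ bits. $\square$

### 3.3 Finding many conflict graphs at once

**Lemma 8.** *For any $N,J\ge1$ we can generate tables $x^{t,i}$, for $1\le t\le N$ and $1\le i\le J$, together with all their conflict graphs, in time $\tilde O(J(m+Nn))$. The conflict graphs have expected total length $O(JNnL^2)$, and:*

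1. *for each $t$, the tables $x^{t,1},\dots,x^{t,J}$ are independent and uniform;*
2. *the $N$ tuples $(x^{t,1},\dots,x^{t,J})$ are pairwise independent.*

*Proof.* It suffices to treat $J=1$, and to repeat the construction independently for each $i$. Split the $N$ tables into $\lceil N/p\rceil$ independent batches of size at most $p$. Index a batch by an initial segment $\mathcal T$ of $\mathbb F$.

For each batch, draw independent uniform tables $a$ and $b$, and put
$$x^t_{v,i}=a_{v,i}+t\,b_{v,i}\qquad(t\in\mathcal T).$$
For $t\ne t'$ the map $(a,b)\mapsto(x^t,x^{t'})$ is a bijection. So the tables are uniform and pairwise independent.

Now scan the edges of $G$ once. For each edge $uv$ and each $1\le i,j\le L$, we have $x^t_{u,i}=x^t_{v,j}$ exactly when
$$(a_{u,i}-a_{v,j})+t\,(b_{u,i}-b_{v,j})=0. \tag{1}$$
If the coefficient of $t$ is nonzero, one division gives the only solution. Otherwise either every $t$ is a solution or none is. For each solution $t\in\mathcal T$, append $uv$ to the list for $K(x^t)$.

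A fixed $t$ solves (1) with probability $1/p$.  Hence each list has expected length $mL^2/p\le nL^2/2$, and the batch takes time $\tilde O(m+|\mathcal T|n)$. The total is $\tilde O((1+N/p)m+Nn)$, and $m/p\le n$. $\square$

*Proof of Theorem 1(c).* Take $\gamma=\delta$ and $J=1$. Run COLOR with $U=V$ on each table from Lemma 8, using independent randomness for the choices of vertices. $\square$

### 3.4 An additive estimator for the logarithm of the count

For $U\subseteq V$, $v\notin U$ and a coloring $\sigma$ of $G[U]$, let
$$A_v(\sigma)=1-\frac{|\sigma(N(v)\cap U)|}{k}\in[\eta,1]$$
be the fraction of colors available at $v$. Define
$$a_v(U)=\mathbf E_{\mu_U}A_v=\frac{Z(U+v)}{kZ(U)},\qquad\Phi(U)=\sum_{v\notin U}\ln a_v(U).$$
Add the vertices of $G$ one at a time in a uniformly random order, telescope $\ln Z$, and take expectations. If $U_j$ denotes a uniform $j$-subset of $V$, this gives
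$$\ln Z=n\ln k+\sum_{j=0}^{n-1}\frac{\mathbf E\,\Phi(U_j)}{n-j}. \tag{2}$$
The advantage of (2) over a fixed order is that a coloring of $G[U_j]$ informs us about all $n-j$ remaining vertices at once.

Let $J=\lceil\eta^{-1}\ln(8n/(\eta\delta))\rceil$. An *ideal experiment at level $j$* is the following.

(a) Choose a uniform $j$-subset $U$.

(b) Choose $\sigma_1,\dots,\sigma_J$ independently from $\mu_U$.

(c) For each $v\notin U$ and $i\le J$, choose an independent uniform color. Let $B_{v,i}$ indicate whether it appears in $\sigma_i(N(v)\cap U)$.

(d) Return
$$Y=\sum_{v\notin U}Y_v,\qquad\text{where}\quad Y_v=-\sum_{h=1}^J\frac1h\prod_{i=1}^hB_{v,i}.$$

**Theorem 9.** *For $0\le j<n$, the output of an ideal experiment at level $j$ satisfies:*

1. $|\mathbf EY-\mathbf E\,\Phi(U_j)|\le(n-j)\,\delta/(8n)$;
2. $\operatorname{Var}Y=O(n-j)$.

So the variance is of the same order as if the $Y_v$ were independent. We prove this in Section 4.

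### 3.5 Proof of Theorem 2

*Proof of Theorem 2.* Let $M=\lceil C\ln(2n)/\delta^2\rceil$, where $C=C(\epsilon)$ is sufficiently large. Put $N=nM$ and $\gamma=\delta/(8nJ^3)$.

We perform $M$ experiments at each level $j=0,\dots,n-1$. Each experiment receives its own tuple of $J$ tables from Lemma 8. It chooses $U$, and replaces steps (b) and (c) by $J$ calls of COLOR. All random choices other than the tables are independent. The experiment reports $X=Y/(n-j)$, or $X=0$ if a call fails. We output
$$\Lambda=n\ln k+\frac1M\sum_{\text{experiments}}X.$$
By Lemmas 7 and 8, the running time is $\tilde O(m+Nn)=\tilde O(n^2/\delta^2)$.

By Lemmas 7 and 8.1, each $X$ is within variation distance $J\gamma$ of its ideal counterpart, and both lie in $[-J,0]$. So their means differ by at most $J^2\gamma\le\delta/(8n)$. Together with (2) and Theorem 9.1, this gives
$$|\mathbf E\Lambda-\ln Z|\le\delta/4.$$

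Taking second moments about the ideal mean, and using Theorem 9.2, we find that at level $j$
$$\operatorname{Var}X\le O\Big(\frac1{n-j}\Big)+J^3\gamma=O\Big(\frac1{n-j}\Big).$$
The reported values are pairwise independent, by Lemma 8.2. Therefore
$$\operatorname{Var}\Lambda=O\Big(\frac1M\sum_{j=0}^{n-1}\frac1{n-j}\Big)\le\frac{\delta^2}{16}$$
for large $C$. Chebyshev's inequality gives $|\Lambda-\ln Z|\le3\delta/4$ with probability at least $3/4$. Arithmetic with $O(\log(nk/\delta))$ bits keeps the rounding error below $\delta/4$. $\square$

## 4 Proof of Theorem 9: Analysis of one experiment

The variance of $Y$ has three sources: the test colors, the colorings $\sigma_i$, and the set $U$. The last needs the most care, because adding one vertex to $U$ changes $a_v(U)$ for every $v$. We bound the sum of these changes only in mean square over the added vertex, and this is enough.

**Lemma 10.** *Let $W=V\setminus U$. For every $y\in\mathbb R^W$,*
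$$\operatorname{Var}_{\mu_U}\Big(\sum_{v\in W}y_vA_v\Big)\le C_0\|y\|_2^2.$$
*Equivalently, the covariance matrix $\Gamma=(\operatorname{Cov}_{\mu_U}(A_u,A_v))_{u,v\in W}$ has operator norm at most $C_0$.*

*Proof.* The claim is trivial if $U$ is empty. Otherwise, recoloring $u\in U$ changes $A_v$ by at most $1/k$, and only when $v\in N(u)$. By Theorem 4.2 and the Cauchy–Schwarz inequality, the variance is at most
$$C_0\sum_{u\in U}\Big(\frac1k\sum_{v\in N(u)\cap W}|y_v|\Big)^2\le\frac{C_0\Delta}{k^2}\sum_{u\in U}\ \sum_{v\in N(u)\cap W}y_v^2\le C_0\|y\|_2^2.\qquad\square$$

**Lemma 11.** *For every $U\subseteq V$, with $W=V\setminus U$,*
$$\sum_{u\in W}\big(\Phi(U+u)-\Phi(U)\big)^2=O(|W|).$$

*Proof.* Write $a_v=a_v(U)$ and fix $u\in W$. Under $\mu_{U+u}$, the coloring of $U$ has density $A_u/a_u$ with respect to $\mu_U$. The color of $u$ then removes at most one further available color from each neighbor of $u$. Hence, for $v\in W\setminus\{u\}$,
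$$a_v(U+u)-a_v=\frac{\Gamma_{uv}}{a_u}-e_{uv}, \tag{3}$$
where $0\le e_{uv}\le1/k$, and $e_{uv}=0$ unless $v\in N(u)$.

We have $\sum_ve_{uv}\le1$. By Lemma 10, we also have $\sum_v\Gamma_{uv}^2\le C_0^2$. Since $a_u\ge\eta$, it follows from (3) that
$$\sum_{v\in W\setminus\{u\}}\big(a_v(U+u)-a_v\big)^2=O(1). \tag{4}$$

For $a,b\in[\eta,1]$ we have $\ln b-\ln a=(b-a)/a+O((b-a)^2)$. Using (3) and (4),
$$\begin{aligned}\Phi(U+u)-\Phi(U)&=-\ln a_u+\sum_{v\in W\setminus\{u\}}\big(\ln a_v(U+u)-\ln a_v\big)\\&=\frac1{a_u}\sum_{v\in W}\frac{\Gamma_{uv}}{a_v}+O(1).\end{aligned}$$
Here the term $v=u$, which we added to the sum, is also $O(1)$.

The last sum is $(\Gamma y)_u$, where $y_v=1/a_v$. This vector does not depend on $u$, and $\|\Gamma y\|_2^2\le C_0^2|W|/\eta^2$ by Lemma 10. Squaring and summing over $u$ proves the lemma. $\square$

*Proof of Theorem 9.1.* Given $U$, the bits $B_{v,1},\dots,B_{v,J}$ are independent with mean $1-a_v(U)$. So $\mathbf E(Y_v\mid U)$ is the sum of the first $J$ terms of the series
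$$\ln a_v(U)=-\sum_{h\ge1}\frac{(1-a_v(U))^h}{h}.$$
The remainder is at most $(1-\eta)^J/\eta\le\delta/(8n)$ in absolute value. Thus
$$|\mathbf E(Y\mid U)-\Phi(U)|\le(n-j)\,\delta/(8n), \tag{5}$$
and we average over $U$. $\square$

*Proof of Theorem 9.2.* Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_J)$, and let
$$F=\mathbf E(Y\mid U,\boldsymbol\sigma)=-\sum_{v\notin U}\sum_{h=1}^J\frac1h\prod_{i=1}^h\big(1-A_v(\sigma_i)\big).$$
By the law of total variance,
$$\operatorname{Var}Y=\mathbf E\operatorname{Var}(Y\mid U,\boldsymbol\sigma)+\mathbf E\operatorname{Var}(F\mid U)+\operatorname{Var}\mathbf E(Y\mid U). \tag{6}$$
We show that each term is $O(n-j)$.

Consider the first term. Given $U$ and $\boldsymbol\sigma$, the $Y_v$ are independent. Also $|Y_v|$ is at most the length of the initial run of ones in $B_{v,1},B_{v,2},\dots$. This length is at least $h$ with probability at most $(1-\eta)^h$. So each $Y_v$ has conditional variance $O(1)$.

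For the second term, fix $U$ and all the colorings except $\sigma_i$. Then $F$ is a constant plus $\sum_{v\notin U}y_vA_v(\sigma_i)$, where
$$0\le y_v=\sum_{h=i}^J\frac1h\prod_{i'\le h,\ i'\ne i}\big(1-A_v(\sigma_{i'})\big)\le\frac{(1-\eta)^{i-1}}{\eta}.$$
The colorings are independent given $U$. The Efron–Stein inequality and Lemma 10 therefore give
$$\operatorname{Var}(F\mid U)\le\sum_{i=1}^JC_0(n-j)\frac{(1-\eta)^{2(i-1)}}{\eta^2}=O(n-j).$$

For the third term, (5) shows that $\mathbf E(Y\mid U)$ is within $1$ of $\Phi(U)$. So it suffices to bound $\operatorname{Var}\Phi(U_j)$, and we may assume $j\ge1$. Take $S,u,w$ as in Lemma 5. Given $S$, each of $u$ and $w$ is uniform outside $S$. By Lemma 11,
$$\mathbf E\big[(\Phi(S+u)-\Phi(S+w))^2\big]\le4\,\mathbf E\big[(\Phi(S+u)-\Phi(S))^2\big]=O(1).$$
Lemma 5 now gives $\operatorname{Var}\Phi(U_j)=O(j(n-j)/n)=O(n-j)$. This bounds the last term of (6). $\square$

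## 5 Proof of Theorem 3: Lower bounds

In this section implicit constants are absolute.

### 5.1 Sampling

Let $G_0$ be a disjoint union of at least two cliques of size $d+1$. We may assume that $d+1$ divides $n$. Otherwise we leave at most $d$ vertices isolated and ignore them, which changes only the constants.

Choose two directed edges $(u,u')$ and $(v,v')$ of $G_0$, independently and uniformly. If they lie in different cliques, let $G_1$ be obtained by replacing $uu'$ and $vv'$ with $uv$ and $u'v'$, in the same positions of the adjacency lists. Otherwise let $G_1=G_0$. Both graphs are $d$-regular.

For a run of an algorithm on $G_0$, let $Q$ be the set of vertex pairs that it tests for adjacency or receives as edges from list queries. The size of $Q$ is at most the number of queries. If $Q$ contains none of the four pairs
$$uu',\quad vv',\quad uv,\quad u'v', \tag{7}$$
then the run on $G_1$ with the same random choices is identical.

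For a fixed set $Q$, each of the first two pairs in (7) lies in $Q$ with probability at most $2|Q|/(nd)$. Each of the last two does so with probability at most $2|Q|/n^2$.

*Proof of Theorem 3(a).* Let $d=\lfloor k/2\rfloor$ and $h=\lfloor n/(2k)\rfloor$, so that $h\ge2$ and $h\ge n/(4k)$. Put $q=\min\{nd,nh\}/64$. Suppose that the algorithm makes at most $q/4$ queries on $G_0$ in expectation. Then, with probability at least $1/2$, it makes at most $q$ queries and returns a proper coloring of $G_0$. Fix such a run.

Cut each color class into groups of exactly $h$ vertices, discarding the remainder. At most $kh\le n/2$ vertices are discarded. Let $\mathcal M$ be the event that $u$ and $v$ are distinct vertices of the same group. Then
$$\Pr(\mathcal M)\ge\frac{h-1}{2n}\ge\frac h{4n}.$$
On $\mathcal M$, the vertices $u$ and $v$ have the same color. They therefore lie in different cliques, and the output is not a proper coloring of $G_1$.

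Given either one of the two directed edges, $\mathcal M$ has probability at most $h/n$. So the probability that $\mathcal M$ holds and $Q$ contains a pair from (7) is at most
$$\frac{4q}{nd}\cdot\frac hn+\frac{4q}{n^2}\le\frac h{8n}.$$
Averaging over runs, the algorithm returns an improper coloring of $G_1$ with probability at least $h/(16n)\ge1/(64k)>\delta$. This also holds for some fixed $G_1$, which is a contradiction. Finally, $q=\Omega(\min\{nk,n^2/k\})$. $\square$

*Proof of Theorem 3(b).* Let $d=\Delta$, and condition on the two directed edges lying in different cliques. This event has probability at least $1/2$. Fix such a pair of edges.

First delete $uu'$ and $vv'$, and color the resulting graph uniformly. Given the other colors, $u$ has exactly $s+1$ available colors, and one of them is the color of $u'$. So $u$ and $u'$ agree with probability $1/(s+1)$.

Given the coloring of their component, each of the new edges $uv$ and $u'v'$ is monochromatic with probability $1/k$. A uniform coloring of $G_1$ is obtained by conditioning on neither being monochromatic. Hence, in $G_1$, the vertices $u$ and $u'$ agree with probability at least
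$$\frac{1-2/k}{s+1}\ge\frac1{2(s+1)}.$$
In a proper coloring of $G_0$ they never agree.

The runs on $G_0$ and $G_1$ must therefore differ with probability at least $1/(2(s+1))-2\delta\ge1/(4(s+1))$. On the other hand, averaged over the pair of edges, they differ with probability at most
$$2\Big(\frac4{nd}+\frac4{n^2}\Big)\mathbf E|Q|\le\frac{16\,\mathbf E|Q|}{nd}.$$
Thus $\mathbf E|Q|\ge nd/(64(s+1))$. $\square$

### 5.2 Counting

Let $\beta>0$ be a small absolute constant. Let $k\ge\beta^{-2}$ and $h=\lfloor\beta k\rfloor$, so that $h\ge\beta k/2$. The implicit constants in the next lemma do not depend on $\beta$.

**Lemma 12.** *Let $H$ have maximum degree at most $2h$. Let $u$ and $v$ be distinct nonadjacent vertices with $r$ common neighbors. Adding the edge $uv$ changes the logarithm of the number of $k$-colorings by*
$$-\frac1k\Big(1+\frac rk+O(\beta^2)\Big).$$

*Proof.* Let $H'=H-u-v$. Consider a uniform coloring of $H'$ in which at most two colors are forbidden at each vertex. A vertex has between $k-2-2h$ and $k$ available colors. So it takes any given color with probability at most $1/(k-2-2h)$, and a given color appears in its neighborhood with probability $O(\beta)$. It follows that it takes each permitted color with probability $(1+O(\beta))/k$.

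Let $P$ be a set of at most $4h$ vertex-color pairs, with at most two pairs at each vertex. By the chain rule, a uniform coloring of $H'$ avoids $P$ with probability $\exp(-|P|/k+O(\beta^2))$.

Let $\pi_1$ and $\pi_2$ be these probabilities for the sets
$$P_1=(N(u)\cup N(v))\times\{1\},\qquad P_2=(N(u)\times\{1\})\cup(N(v)\times\{2\}).$$
Since $|P_2|-|P_1|=r$, we have $\pi_1/\pi_2=1+r/k+O(\beta^2)$. In a uniform coloring of $H$, the vertices $u$ and $v$ therefore agree with probability
$$\frac{\pi_1}{\pi_1+(k-1)\pi_2}=\frac1k\Big(1+\frac rk+O(\beta^2)\Big).$$
Adding $uv$ multiplies the count by one minus this quantity. Taking logarithms, and using $1/k\le\beta^2$, gives the result. $\square$

*Proof of Theorem 3(c).* A *block* consists of six disjoint sets $A,B,C,D,X,Y$, each of size $h$. Join $X$ completely to $A\cup C$, and $Y$ completely to $B\cup D$. For each $1\le i,j\le h$ there is one bit. If it is $0$, add the edges $a_ic_j$ and $b_id_j$. If it is $1$, add $a_id_j$ and $b_ic_j$.

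Our graph consists of $\lfloor n/(6h)\rfloor$ disjoint blocks, together with isolated vertices. Its maximum degree is $2h\le k/2$. The number of bits is
$$N\ge nh/12\ge\beta nk/24.$$
The edges controlled by a bit occupy fixed positions in the adjacency lists. So the answer to any query depends on at most one bit.

The ends of each edge added for the value $0$ have $h$ common neighbors. The ends of each edge added for the value $1$ have none. By Lemma 12, changing any bit from $0$ to $1$ increases $\ln Z$ by
$$\frac{2h}{k^2}+O\Big(\frac{\beta^2}k\Big)\ge\frac\beta{2k}, \tag{8}$$
provided $\beta$ is small enough. We now fix such a $\beta$.

Choose the bits uniformly, and consider a deterministic algorithm making at most $N/2$ queries. Reveal every bit on which one of its queries depends. The remaining $N'\ge N/2$ bits are still uniform.

We now argue as in Erdős's treatment of the Littlewood–Offord problem [13]. By (8), the settings of the remaining bits for which the output is within $\delta_0$ of $\ln Z$ contain no chain with more than $4\delta_0k/\beta+1$ members. They are thus a union of at most that many antichains. By Sperner's theorem, and since $n\ge k$, the output is correct with probability at most
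$$\frac{4\delta_0k/\beta+1}{\sqrt{N'}}\le\Big(\frac{4\delta_0}\beta+\frac1k\Big)\sqrt{\frac{48}\beta}.$$
This is less than $1/2$ if $\delta_0$ is small and $k_1$ is large.

Finally, suppose that a randomized algorithm succeeds with probability $3/4$ and makes at most $N/20$ queries in expectation. If we stop it after $N/2$ queries, it still succeeds with probability at least $3/4-1/10>1/2$. Fixing its random choices gives a contradiction. Hence $\Omega(N)=\Omega(nk)$ queries are needed. $\square$
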